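# The Step Size Threshold of RLVR at Every Success Rate and Response Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Suk and Duan showed that Reinforcement Learning with Verifiable Rewards (RLVR) converges when each step is small relative to its alignment with the Gradient Gap. Their token-level step size shrinks with the longest possible response and, over a wide range, in proportion to the failure rate $1-J$. We determine the true threshold up to an absolute constant, jointly in the success rate, both regularity constants and both length parameters. The factor $1/(1-J)$ becomes a logarithm or its square. The threshold stays positive as the maximal length grows, and the score need not be bounded. A constant factor above the threshold, exact gradient directions can cycle forever. We also determine the worst-case iteration complexity under a uniform alignment, with a lower bound that covers exact line search. For unbounded scores we find the exact constant in the threshold as $J\to1$.

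## 1 Introduction

RLVR trains a language model on one bit of feedback per response, typically with a policy gradient method such as GRPO [2]. A basic question is how large an update can be before it stops improving the success rate $J$.

Suk and Duan [1] gave an answer for arbitrary update directions. Suppose that token scores are bounded by $G$ and $L$-Lipschitz, and that the response length has maximum $T$ and sub-exponential scale $\tau$. Their Theorem 3 guarantees progress along a direction with Gap Alignment $\Delta\mu>0$ when

$$
\eta\le\min\Big\{\frac{\Delta\mu}{2\kappa_{\rm SD}},\ \frac1{2\sqrt{LT+G^2\tau}}\Big\},\qquad
\kappa_{\rm SD}=LT+G^2\min\Big\{\frac{\tau}{1-J},\,8T^2\Big\}. \tag{1}
$$

Their matching example has $L\asymp G^2$, $\tau\asymp T$ and $J\le1/2$. It leaves open whether (1) is necessary elsewhere, in particular at high accuracy.

We show that it is not, and replace (1) by $\eta\le\Delta\mu/(4\kappa(J))$ for an explicit function $\kappa$. The table shows three regimes. It assumes $\tau\lesssim T$ and writes $\Lambda(p)=3+\log(1/p)$.

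| Regime | Order of $\kappa_{\rm SD}$ | Order of $\kappa(J)$ (optimal) |
|---|---|---|
| $J=1-p\ge\frac12$, $L\asymp G\asymp1$ | $T+\min\{\tau/p,\,T^2\}$ | $\min\{\tau\Lambda(p)^2,\ T\Lambda(p),\ T^2\}$ |
| $J\le\frac12$, $L\asymp G\asymp1$ | $T$ | $\min\{\tau\Lambda(J),\ T\}$ |
| $J=\frac12$, any $L,G$ | $LT+G^2\tau$ | $L\sqrt\tau+\min\{L,G^2\}\,\tau$ |

For example, in the first row with $\tau\asymp T$ and $1-J=1/T$, the safe step grows from order $\Delta\mu/T^2$ to order $\Delta\mu/(T\log T)$. Our contributions are the following.

- **A larger safe step.** The convergence bound of [1] holds under the new condition, with no second cap on $\eta$ and with $G=\infty$ allowed (Theorems 1 and 2).
- **Optimality for all parameters.** For every $(L,G,T,\tau,J)$, a step larger by a constant factor can stall learning permanently (Theorem 3). Theorem 5 gives the exact constant when $G=\infty$ and $J\to1$.
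- **Optimal iteration complexity.** Among step size rules that never lower the success rate, ours needs the fewest iterations in the worst case, up to a constant (Theorem 4).
- **No overshooting from variance normalization.** In the model of GRPO used in [1], one learning rate of order $1/L$ is safe at all success rates and lengths (Corollary 1).

### 1.1 Related Works

The closest work is [1]. The Gradient Gap, the use of log-odds as a potential, and the treatment of random lengths by a supermartingale and Cauchy–Schwarz all come from there. So does the idea of proving failure through an oscillating parameter.

Ge et al. [3] bound the Hessian of $J$ by a multiple of $J(1-J)$ and deduce that variance-normalized steps ascend. They treat sequence-level log-linear policies with one correct answer, so response length does not appear. Success-rate recursions for distribution-level updates are studied in [4, 5], and sampled updates for linear autoregressive policies in [6, 7]. For general policy gradient methods, [8, 9] give smoothness constants that are uniform over policies.

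Two of our tools have close relatives. A log-smooth density is known to have a sub-Gaussian spatial score (see [10]), and Lemma 2 is the parametric analogue. Lemma 3 is in the spirit of the level-one Fourier inequality for decision trees [11] and the martingale approach of [12].

## 2 Problem Set-Up

**Language model.** Fix a prompt and omit it from the notation. A response $o=(o_1,\dots,o_{|o|})$ is a leaf of a finite tree of token sequences. Its probability is $\pi_\theta(o)=\prod_t\pi_\theta(o_t\mid o_{<t})>0$, where $\theta\in\mathbb R^d$. As in the examples of [1], a forced end-of-sequence token is not counted in $|o|$.

**Verifiable reward.** The responses are divided into a correct set $\mathcal O^+$ and an incorrect set $\mathcal O^-$, both nonempty. The success rate is $J(\theta)=\pi_\theta(\mathcal O^+)\in(0,1)$.

**Updates.** We consider $\theta_{k+1}=\theta_k+\eta_kw_k$ with $\eta_k\ge0$ and $\|w_k\|_2\le1$, and write $J(k)=J(\theta_k)$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only absolute constants.

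## 3 Trajectory-Level Analysis

We first treat each response as a single unit. This isolates the role of the bound on the score.

### 3.1 Key Ingredients

Let $\mathbf g^\pm=\mathbb E[\nabla\log\pi_\theta(o)\mid\mathcal O^\pm]$. The *Gradient Gap* of [1] is $\mathbf g^+-\mathbf g^-$. Since $\mathbf g^+=\nabla\log J$ and $\mathbf g^-=\nabla\log(1-J)$, it is the gradient of the log-odds $z=\log\{J/(1-J)\}$. The *Gap Alignment* and its cumulative version are

$$
\Delta\mu(k)=w_k\cdot\nabla z(\theta_k),\qquad M(K)=\sum_{k<K}[\Delta\mu(k)]_+\,\eta_k .
$$

### 3.2 Main Findings

**Theorem 1 (Stagnation and convergence without bounded scores).** Suppose that each $\nabla\log\pi_\theta(o)$ is $L_{\rm o}$-Lipschitz on $\mathbb R^d$ and has norm at most $G_{\rm o}\in(0,\infty]$.

(a) For arbitrary step sizes, $1-J(K)\ge(1-J(0))\exp\{-M(K)-\frac{L_{\rm o}}2\sum_{k<K}\eta_k^2\}$.

(b) If, for all $k$,

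$$
\eta_k\le\frac{[\Delta\mu(k)]_+}{12L_{\rm o}+4\min\{G_{\rm o}^2,\ 2L_{\rm o}\Lambda(1-J(k))\}},
$$

then

$$
J(K)\ge\frac{J(0)}{J(0)+(1-J(0))\,e^{-M(K)/2}}. \tag{2}
$$

Both parts of [1, Theorem 1] involve $L_{\rm o}+8G_{\rm o}^2$ and require $\eta_k\le1/(2\sqrt{L_{\rm o}})$. Here that cap is absent, and dropping the score bound costs only a logarithm. Theorem 1 is the one-token case of the next result.

## 4 Token-Level Analysis

We use the assumptions of [1], where our $G,L,T,\tau$ are called $G_{\rm p},L_{\rm p},T_\infty,T_{\psi_1}$. We also allow $G=\infty$.

**Assumption 1 (Token scores).** Each $\nabla\log\pi_\theta(o_t\mid o_{<t})$ is $L$-Lipschitz on $\mathbb R^d$ and has norm at most $G$, where $0<L<\infty$ and $0<G\le\infty$.

**Assumption 2 (Length).** We have $1\le|o|\le T$ for an integer $T$, and $\mathbb E_\theta\,e^{|o|/\tau}\le2$ for all $\theta$.

Assumption 2 forces $\tau\ge1/\log2$. We take $\tau\ge2$, which changes only constants. Put $\sigma^2=\min\{L,G^2\}$, and for $p\in(0,1)$ define

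$$
\ell(p)=\min\{T,\ \tau\Lambda(p)\},\qquad
D(p)=\min\big\{\sigma\sqrt{2\ell(p)\Lambda(p)},\ GT\big\},\qquad
B(p)=L\min\big\{\sqrt{2\ell(p)\Lambda(p)},\ T\big\}.
$$

Conditionally on an event of probability $p$, these control the length, the score and the fluctuation of the score's derivative. The threshold is determined by

$$
\kappa(J)=\kappa^-(1-J)+\kappa^+(J),\qquad\text{where}\quad \kappa^-=D^2+B,\quad\kappa^+=\sigma^2\ell+B .
$$

**Theorem 2 (Token-level convergence).** Let Assumptions 1 and 2 hold.

(a) For arbitrary step sizes, $1-J(K)\ge(1-J(0))\exp\{-M(K)-\frac{LT}2\sum_{k<K}\eta_k^2\}$.

(b) If, for all $k$,

$$
\eta_k\le\frac{[\Delta\mu(k)]_+}{4\,\kappa(J(k))}, \tag{3}
$$

then (2) holds, and also $1-J(K)\ge(1-J(0))e^{-3M(K)/2}$. In particular, $J(K)\to1$ if and only if $M(K)\to\infty$.

Since $p\Lambda(p)^2\le9$, we always have $\kappa\le18\kappa_{\rm SD}$. Thus (3) never loses more than a constant against (1), while its gain is unbounded in each row of the table. The next theorem shows that only a constant remains to be gained.

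**Theorem 3 (Permanent stalling above the threshold).** There is an absolute constant $C$ with the following property. Fix any $L,G,T,\tau$ as above and any $J\in(0,1)$, and let $p=\min\{J,1-J\}$. Let $\Delta,\eta>0$ satisfy

$$
\frac{C\Delta}{\kappa(J)}\le\eta\le\frac{D(p)}{C\kappa(J)}. \tag{4}
$$

Then there is an instance with $d=1$, satisfying both assumptions, on which the exact gradient directions $w_k=\nabla J(\theta_k)/\|\nabla J(\theta_k)\|_2$ and the constant step $\eta$ give

$$
\Delta\mu(k)=\Delta\quad\text{and}\quad J(k)=J\qquad\text{for all }k\ge0 .
$$

Here $M(K)\to\infty$, so (2) fails. By Lemma 1 below, no alignment can exceed $2D(p)$. The range (4) therefore covers every feasible scale of $\Delta$. The examples of [1] exhibit a more severe failure, namely $J(k)\to0$, but in one parameter regime and along specially chosen directions.

Theorem 3 concerns a prescribed step. One might hope that an adaptive rule could converge much faster than (3) permits. For rules that never lower the success rate, this is false in the worst case.

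**Theorem 4 (Iteration complexity under a uniform alignment).** Let $0<\epsilon<1/2$ and $\Delta>0$.

(a) Suppose that both assumptions hold, that $J(0)\ge1/2$, and that $\Delta\mu(k)\ge\Delta$ as long as $1-J(k)>\epsilon$. Then the constant step $\Delta/(8\kappa^-(\epsilon))$ reaches $1-J\le\epsilon$ within $\lceil16\kappa^-(\epsilon)\log(1/\epsilon)/\Delta^2\rceil$ iterations.

(b) There is an absolute $c>0$ such that, for all $L,G,T,\tau$, all $\epsilon\le c$ and all $\Delta\le cD(\epsilon)$, the following holds for some instance with $d=2$ and $J(0)\ge1/2$ and some direction rule $w_k=w(\theta_k)$. Every step size sequence that keeps $J(k)$ nondecreasing has $\Delta\mu(k)\ge\Delta$ as long as $1-J(k)>\epsilon$. Every such sequence needs at least $c\,\kappa^-(\epsilon)\log(1/\epsilon)/\Delta^2$ iterations to reach $1-J\le\epsilon$.

Part (b) includes exact line search. For $L\asymp G\asymp1$, the optimal number of iterations is of order

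$$
\Delta^{-2}\min\big\{\tau\log^3(1/\epsilon),\ T\log^2(1/\epsilon),\ T^2\log(1/\epsilon)\big\}.
$$

For $\epsilon\ge\tau/T^2$, the steps allowed by (1) guarantee no better than order $\Delta^{-2}\{T\log(1/\epsilon)+\tau/\epsilon\}$.

The constants in our lower bounds are large. In one limit we can remove them entirely.

**Theorem 5 (Exact threshold at high accuracy).** Let $G=\infty$, and fix $L,T,\tau$ and $\delta\in(0,1)$. Put $a_J=\sqrt{2LT\log(1/(1-J))}$. Let $\eta^*(J)$ be the largest number such that every step in $(0,\eta^*(J))$ strictly raises the success rate, on every instance with current success rate $J$ and alignment at least $\delta a_J$. Then

$$
\lim_{J\to1}a_J\,\eta^*(J)=2\operatorname{artanh}\delta .
$$

In this limit $\kappa(J)\sim a_J^2$. For small $\delta$, the step in (3) is therefore about one eighth of the exact threshold.

**Implications for GRPO.** Suk and Duan model GRPO by replacing each response length with $\tau$, which gives

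$$
\theta_{k+1}=\theta_k+\frac\alpha\tau\cdot\frac{\nabla J(\theta_k)}{\sqrt{J(k)(1-J(k))}}. \tag{5}
$$

This step scales as $\sqrt{1-J}$, which exceeds the factor $1-J$ in (1). They hypothesized that the resulting overshoot explains stagnation below $J=1$. Within this model, a single choice of $\alpha$ rules out overshooting.

**Corollary 1.** Under Assumptions 1 and 2, the update (5) satisfies (3) at every iteration if $0<\alpha\le1/(120L)$.

**Multiple prompts.** As observed in [1], a random prompt acts as an initial token whose law does not depend on $\theta$. It adds nothing to the sums in Appendix B. Hence Theorems 2 and 4(a) also hold for the average success rate over a finite prompt distribution, provided the assumptions hold for each prompt.

**Sketch of proof.** Along the update line, the log-probability of an event $A$ has second derivative $\operatorname{Var}(S\mid A)+\mathbb E[H\mid A]$, where $S$ is the score and $H$ is its derivative. Both $S$ and $H$ plus the accumulated Fisher information are martingales with sub-Gaussian increments. Conditioning such a martingale on an event of probability $p$ costs only logarithmic factors in $1/p$. This gives $z''\ge-\kappa(J)$. We then show that $\kappa$ grows by a factor of at most three during one step.

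## 5 Discussion and Future Directions

Under the assumptions of [1], the worst-case safe step is of order $\Delta\mu/\kappa(J)$. The replacement of $G^2$ by $\min\{L,G^2\}$ uses smoothness on all of $\mathbb R^d$. If the assumptions hold only on an open convex set containing the iterates, the same proof gives Theorem 2 with $\sigma=G<\infty$.

Our lower bounds use policies built for the purpose, and particular architectures may allow larger steps. Theorem 4(b) uses adversarial directions, so the complexity for exact gradient directions could be smaller. Corollary 1 does not address sampling noise, or the change of direction caused by dividing each response by its own length.

## Appendix A. Proofs of Convergence Guarantees

The functions $\ell,D,B,\kappa^\pm$ are nonincreasing in $p$. Also $\kappa^+\le\kappa^-$, because $\sigma^2\ell\le D^2$. For $r\ge1$, the definitions give

$$
\Lambda(p')\le r\Lambda(p)\quad\Longrightarrow\quad D(p')\le rD(p)\ \text{ and }\ \kappa^-(p')\le r^2\kappa^-(p). \tag{6}
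$$

If $J\le1/2$, then $\Lambda(1-J)\le4$, so $D(1-J)^2\le8\sigma^2\ell(J)$. Consequently

$$
\kappa^-(1-J)\le\kappa(J)\le2\kappa^-(1-J)\ \ \text{if }J\ge\tfrac12,\qquad
\kappa^+(J)\le\kappa(J)\le9\kappa^+(J)\ \ \text{if }J\le\tfrac12. \tag{7}
$$

The main tool is the following lemma, proved in Appendix B.

**Lemma 1.** Let $\|w\|_2\le1$, let $A$ be a nonempty proper set of responses, and put $p(s)=\pi_{\theta+sw}(A)$. Then $p'$ is locally Lipschitz, and

$$
|(\log p)'|\le\min\big\{D(p),\ \sigma\sqrt{2\ell(p)\log(1/p)}\big\}. \tag{8}
$$

For almost every $s$,

$$
-\min\{LT,\ \kappa^+(p)\}\le(\log p)''\le p''/p\le\kappa^-(p). \tag{9}
$$

### A.1 Proof of Theorem 2

Fix an iteration. Write $\eta=\eta_k$, $\Delta=\Delta\mu(k)$ and $J_s=J(\theta_k+sw_k)$, and let $z(s)$ be the log-odds of $J_s$. At $s=0$,

$$
z'=\Delta,\qquad(\log J_s)'=(1-J_0)\Delta,\qquad(\log(1-J_s))'=-J_0\Delta. \tag{10}
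$$

**Part (a).** By (9) and (10), $\log(1-J_\eta)\ge\log(1-J_0)-[\Delta]_+\eta-LT\eta^2/2$. Sum over the iterations.

**Part (b).** If $\Delta\le0$, then $\eta=0$, so assume $\Delta>0$. Let $[0,s^*]$ be the largest initial subinterval of $[0,\eta]$ on which $z'\ge0$. On it, $J_s\ge J_0$. We claim that

$$
\Lambda(1-J_s)\le\tfrac53\Lambda(1-J_0)\qquad\text{for }0\le s\le s^*. \tag{11}
$$

*Case I: $J_0\ge1/2$.* Put $D_0=D(1-J_0)$. By (8) and (10), $\Delta\le2D_0$, so (3) gives $\eta\le1/(2D_0)$. Let $r(s)=\Lambda(1-J_s)/\Lambda(1-J_0)\ge1$. By (8), (6) and $\Lambda\ge3$, we have $r'\le D_0r/3$. Hence $r\le e^{1/6}<5/3$.

*Case II: $J_0<1/2$.* Put $x_s=\log(1/J_s)$ and $v=\sigma^2\ell(J_0)$. By (8) and (10), $\Delta\le2\sqrt{2vx_0}$, so $\eta\le\Delta/(4v)\le\sqrt{x_0/(2v)}$. Since $\ell(J_s)\le\ell(J_0)$, (8) also gives $|(\sqrt{x_s})'|\le\sqrt{v/2}$. Therefore $\sqrt{x_s}\ge\sqrt{x_0}/2$ and $J_s\le2^{-1/4}$. It follows that $\Lambda(1-J_s)<5\le\frac53\Lambda(1-J_0)$.

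This proves (11). By (6) and the monotonicity of $\kappa^+$, we get $\kappa(J_s)\le3\kappa(J_0)$ on $[0,s^*]$. Applying (9) to $\mathcal O^+$ and $\mathcal O^-$ gives $z''\ge-\kappa(J_s)$ almost everywhere. Hence

$$
z'(s)\ge\Delta-3\kappa(J_0)s\ge\Delta/4>0\qquad\text{on }[0,s^*].
$$

By continuity, $s^*=\eta$. Integrating,

$$
z(\eta)-z(0)\ge\Delta\eta-\tfrac32\kappa(J_0)\eta^2\ge\tfrac12\Delta\eta. \tag{12}
$$

Summing over the iterations gives (2).

For the other bound, (9) gives $(\log(1-J_s))''\ge-\kappa^+(1-J_s)\ge-\kappa(J_s)\ge-3\kappa(J_0)$. So $\log(1-J)$ falls by at most $\Delta\eta+\frac38\Delta\eta$ in one step. Summing again completes the proof. ∎

### A.2 Proofs of Theorem 1, Theorem 4(a) and Corollary 1

**Theorem 1.** Regard each response as one token, so that $T=1$, $\tau=2$, $L=L_{\rm o}$ and $G=G_{\rm o}$. Then $\ell=1$, $B=L$ and $D^2=\min\{G^2,2L\Lambda\}$. Thus $\kappa(J)\le3L+D(1-J)^2$, and Theorem 2 applies. ∎

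**Theorem 4(a).** While $1/2\le J(k)<1-\epsilon$, (7) gives $\kappa(J(k))\le2\kappa^-(\epsilon)$, so (3) holds. By (12), each step raises $z$ by at least $\Delta^2/(16\kappa^-(\epsilon))$. Initially $z\ge0$, and $z\ge\log(1/\epsilon)$ implies $1-J\le\epsilon$. ∎

**Corollary 1.** The update (5) has $\Delta\mu=\|\nabla z\|_2$ and $\eta=(\alpha/\tau)\sqrt{J(1-J)}\,\Delta\mu$. Using $\sigma^2\le L$, $\ell\le\tau\Lambda$ and $\sqrt{2\tau}\le\tau$, we obtain

$$
\kappa(J)\le L\tau\big\{2\Lambda(1-J)^2+\Lambda(1-J)+2\Lambda(J)\big\}.
$$

Since $\sqrt p\,\Lambda(p)\le3$ and $\sqrt p\,\Lambda(p)^2\le10$, this gives $\sqrt{J(1-J)}\,\kappa(J)\le29L\tau$. Condition (3) follows. ∎

## Appendix B. Second-Order Analysis of Event Probabilities

We use Hoeffding's lemma: a centered variable $Y$ with values in an interval of length $2c$ satisfies $\mathbb Ee^{\lambda Y}\le e^{c^2\lambda^2/2}$ for all real $\lambda$.

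**Lemma 2.** If $\|w\|_2\le1$, then $Y_t=w\cdot\nabla\log\pi_\theta(o_t\mid o_{<t})$ satisfies $\mathbb E[e^{\lambda Y_t}\mid o_{<t}]\le e^{\sigma^2\lambda^2/2}$ for all real $\lambda$.

*Proof.* Smoothness gives

$$
\pi_{\theta+\lambda w}(o_t\mid o_{<t})\ge\pi_\theta(o_t\mid o_{<t})\,e^{\lambda Y_t-L\lambda^2/2}.
$$

The left side sums to one over $o_t$, which proves the bound with $L$ in place of $\sigma^2$. Since $Y_t$ is conditionally centered, Hoeffding's lemma proves it with $G^2$. ∎

**Lemma 3.** Let $X=\sum_{t\le|o|}Y_t$, where $Y_t$ is a function of $o_{\le t}$ with $\mathbb E[e^{\lambda Y_t}\mid o_{<t}]\le e^{v\lambda^2/2}$ for all real $\lambda$. If $\mathbb P(A)=p\in(0,1)$, then

$$
\mathbb E\big[|o|\,\big|\,A\big]\le\ell(p),\qquad
\big(\mathbb E[X\mid A]\big)^2\le2v\,\ell(p)\log(1/p),\qquad
\mathbb E[X^2\mid A]\le2v\,\ell(p)\Lambda(p).
$$

*Proof.* Jensen's inequality gives $\exp(\mathbb E[|o|\mid A]/\tau)\le2/p$. Together with $|o|\le T$, this proves the first bound.

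Optional stopping at the bounded time $|o|$ gives

$$
\mathbb E\exp\{\lambda X-v\lambda^2|o|/2\}\le1. \tag{13}
$$

Restrict to $A$ and apply Jensen's inequality to get $\lambda\mathbb E[X\mid A]-v\lambda^2\ell(p)/2\le\log(1/p)$. Optimizing over $\lambda$ proves the second bound.

For the third, (13) and $|o|\le T$ give $\mathbb P(X^2>u\mid A)\le\min\{1,(2/p)e^{-u/(2vT)}\}$. Integrating over $u$,

$$
\mathbb E[X^2\mid A]\le2vT\{1+\log(2/p)\}\le2vT\Lambda(p).
$$

Next take $\lambda=\pm(2v\tau)^{-1/2}$. Cauchy–Schwarz and (13) at $2\lambda$ give $\mathbb Ee^{\lambda X}\le(\mathbb Ee^{2v\lambda^2|o|})^{1/2}\le\sqrt2$. With $u_0=\log(2\sqrt2/p)$, it follows that $\mathbb P(|X|>u\sqrt{2v\tau}\mid A)\le\min\{1,e^{u_0-u}\}$. Hence

$$
\mathbb E[X^2\mid A]\le2v\tau(u_0^2+2u_0+2)\le2v\tau(u_0+\sqrt2)^2\le2v\tau\Lambda(p)^2 .
$$

The smaller of these two estimates is the third bound. ∎

**Proof of Lemma 1.** Put $f_t(s)=\log\pi_{\theta+sw}(o_t\mid o_{<t})$. Each $f_t'$ is $L$-Lipschitz and the tree is finite. So $p'$ is locally Lipschitz, and for almost every $s$ all the $f_t''$ exist and lie in $[-L,L]$. Let $S=\sum_tf_t'$ and $H=\sum_tf_t''$. With expectations under $\pi_{\theta+sw}$,

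$$
(\log p)'=\mathbb E[S\mid A],\qquad p''/p=\mathbb E[S^2+H\mid A],\qquad(\log p)''=\operatorname{Var}(S\mid A)+\mathbb E[H\mid A]. \tag{14}
$$

Lemmas 2 and 3, together with $|S|\le GT$, give $\mathbb E[S^2\mid A]\le D(p)^2$ and (8).

Let $I_t=\mathbb E[(f_t')^2\mid o_{<t}]$. Differentiating $\sum_{o_t}e^{f_t}=1$ twice gives Bartlett's identity $I_t=-\mathbb E[f_t''\mid o_{<t}]$. In particular, $0\le I_t\le\sigma^2$. The increments of $U=\sum_t(f_t''+I_t)$ are conditionally centered, and each lies conditionally in an interval of length $2L$. Lemma 3 with $v=L^2$ therefore gives

$$
|\mathbb E[U\mid A]|\le L\sqrt{2\ell(p)\Lambda(p)},\qquad0\le\mathbb E\Big[\sum_tI_t\,\Big|\,A\Big]\le\sigma^2\ell(p).
$$

Since $H=U-\sum_tI_t$ and $|H|\le LT$, we conclude that $-\min\{LT,\kappa^+(p)\}\le\mathbb E[H\mid A]\le B(p)$. Substituting into (14) proves (9). ∎

## Appendix C. Proofs of Lower Bounds

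### C.1 Building Blocks

Fix $p\in(0,1/2]$ and put

$$
x=\log(1/p),\qquad n=\min\{T,\lceil\tau x/2\rceil\},\qquad R_0=\min\{n,\sqrt{nx}\}.
$$

Then $x\asymp\Lambda(p)$ and $n\asymp\ell(p)$. If $n<T$, then $n\ge x$, so in all cases $R_0=\min\{T,\sqrt{nx}\}$. Therefore

$$
D(p)\asymp\min\{GR_0,\sqrt{Lnx}\},\qquad B(p)\asymp LR_0. \tag{15}
$$

A *block* is a policy of length at most $n$ that satisfies Assumption 1, together with a set of *marked* responses. We write $F(\theta)$ for the probability of that set.

To *gate* a block, multiply its first-token probabilities by a constant $\rho>0$. Then add a marked one-token response of constant probability $\rho'$, omitted if $\rho'=0$, and an unmarked one of probability $1-\rho-\rho'>0$. Gating preserves Assumption 1, and the marked probability becomes $\rho'+\rho F(\theta)$. Moreover,

$$
\mathbb Ee^{|o|/\tau}\le e^{1/2}\big(1+\rho e^{(n-1)/\tau}\big)<2\qquad\text{if }\rho e^{(n-1)/\tau}\le1/5. \tag{16}
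$$

Since $n-1\le\tau x/2$, Assumption 2 holds whenever $\rho\le\sqrt p/5$.

**Lemma 4.** There are $h\ge\log4$, $m\in\{1,\dots,n\}$, $\bar u\in(0,h/4]$ and $R>0$ with

$$
R\asymp R_0,\qquad R^2h\asymp nx,\qquad R\bar u\asymp x,
$$

such that $\Psi(u)=\mathbb P\{\mathrm{Bin}(n,e^{u-h})\ge m\}$ satisfies $\Psi(0)\gtrsim p^{1/4}$ and $\Psi''\ge R\Psi'\ge R^2\Psi$ on $(-\infty,\bar u]$.

*Proof.* If $x\ge6n$, take $m=R=n$, $h=x/(4n)$ and $\bar u=h/4$. Then $\Psi(u)=p^{1/4}e^{nu}$, and all claims follow.

If $x<6n$, take

$$
h=\log4,\qquad\bar u=\tfrac1{10}\sqrt{x/n}<\tfrac14,\qquad m=\lceil n(\tfrac14+\bar u)\rceil,\qquad R=n\bar u/2.
$$

The three order relations hold. For $u\le\bar u$, put $y=e^u/4\le1/4+\bar u/2$. Then

$$
\Psi'(u)=m\binom nmy^m(1-y)^{n-m},\qquad\frac{\Psi''(u)}{\Psi'(u)}=\frac{m-ny}{1-y}\ge R .
$$

Integrating $\Psi''\ge R\Psi'$ from $-\infty$ gives $\Psi'\ge R\Psi$.

If the mean of a binomial law is an integer, it is also a median [13]. Thus $\mathbb P\{\mathrm{Bin}(n,m/n)\ge m\}\ge1/2$. Let $\mathrm{kl}$ denote relative entropy between Bernoulli laws. Data processing and the bound $\mathrm{kl}\le\chi^2$ give

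$$
\tfrac12\log\frac1{\Psi(0)}-\log2\le n\,\mathrm{kl}\Big(\frac mn\,\Big\|\,\frac14\Big)\le\frac{16n}3\Big(\bar u+\frac1n\Big)^2\le\frac{32}3\Big(\frac x{100}+1\Big).
$$

Hence $\Psi(0)\ge e^{-23}p^{1/4}$. ∎

With these values, set $b=L/2$ and $g=\min\{G,\sqrt{Lh}/4\}$. By (15),

$$
Rg\asymp D(p),\qquad Rb\asymp B(p). \tag{17}
$$

Call $\phi:\mathbb R\to\mathbb R$ *admissible* if $\phi\le h/2$, $|\phi'|\le g$, and $\phi'$ is $b$-Lipschitz. A bit that equals one with probability $y=e^{\phi(\theta)-h}$ then satisfies Assumption 1. This is immediate for $\log y$. For the other outcome, $y\le e^{-h/2}\le1/2$ gives $|(\log(1-y))'|\le g$ and, almost everywhere,

$$
|(\log(1-y))''|\le b+4e^{-h/2}g^2\le L/2+Lhe^{-h/2}/4\le L .
$$

**Lemma 5 (A block for failures).** There is a block of length exactly $n$, with $F$ even and $F(0)\gtrsim p^{1/4}$, and there are numbers

$$
a\asymp D(p),\qquad\nu\asymp\kappa^-(p)\ \text{ with }\ \nu\ge a^2,\qquad\gamma\asymp x,\qquad\bar\theta\ge\gamma/(2a),
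$$

such that $\Gamma=\log(F/F(0))$ satisfies

$$
\Gamma'(\theta)\ge\min\{a,\nu\theta\}\ \text{ on }[0,\bar\theta],\qquad\Gamma\ge2\gamma-\log2\ \text{ on }[\bar\theta,\infty). \tag{18}
$$

*Proof.* Take $a=Rg/4$, $\nu=a^2+Rb/2$ and $\gamma=R\bar u/2$. Define

$$
\phi(\theta)=\int_0^\theta\min\{g,[g/2+bs]_+\}\,ds\qquad\text{for }\theta\le\bar\theta,
$$

where $\bar\theta$ is the point at which this integral reaches $\bar u$. Then $\bar\theta\ge\bar u/g=\gamma/(2a)$. Beyond $\bar\theta$, let $\phi'$ decrease at rate $b$ to zero and then stay at zero. Since $\phi\le\bar u+g^2/(2b)\le h/2$, the function $\phi$ is admissible and nondecreasing.

The block draws a fair sign $\zeta$ and then $n$ independent bits, each equal to one with probability $e^{\phi(\zeta\theta)-h}$. The sign and the first bit together form the first token. A response is marked if it has at least $m$ ones. With $f=\Psi\circ\phi$, we have $F(\theta)=\{f(\theta)+f(-\theta)\}/2$.

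The function $f$ is nondecreasing, and it is convex on $(-\infty,\bar\theta]$. On $[0,\bar\theta]$ we therefore have $f\ge F$, $\Gamma'\ge0$ and, almost everywhere,

$$
F''\ge\tfrac12f''\ge\tfrac12\big(R^2(\phi')^2+R\phi''\big)f\ge\Big(2a^2+\frac{Rb}2\mathbf 1\{\theta<g/(2b)\}\Big)F .
$$

Now $\Gamma''=F''/F-(\Gamma')^2$ and $a/\nu\le g/(2b)$. So, almost everywhere on $\{\Gamma'\le a\}$, we have $\Gamma''\ge\nu$ if $\theta<a/\nu$ and $\Gamma''\ge0$ otherwise. The function $\Gamma'-\min\{a,\nu\theta\}$ thus starts at zero and has nonnegative derivative almost everywhere that it is negative. It is therefore nonnegative.

Finally, for $\theta\ge\bar\theta$ we have $F(\theta)\ge\Psi(\bar u)/2\ge e^{R\bar u}F(0)/2$. ∎

**Lemma 6 (A block for successes).** There are a block with $F$ even and a number $\hat\theta\gtrsim D(p)/\kappa^+(p)$ such that, on $[0,\hat\theta]$,

$$
F\gtrsim\sqrt p\qquad\text{and}\qquad-F'/F\gtrsim\kappa^+(p)\,\theta .
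$$

*Proof.* *Case I: $\sigma^2n\le2LR_0$.* Here $\kappa^+(p)\asymp Rb$. Use $n$ independent bits with the admissible function

$$
\phi(\theta)=\bar u-\int_0^{|\theta|}\min\{g,bs\}\,ds,
$$

and mark the responses with at least $m$ ones. Let $\hat\theta=\min\{g/b,\sqrt{2\bar u/b}\}$. On $[0,\hat\theta]$ we have $0\le\phi\le\bar u$ and $\phi'=-b\theta$. Lemma 4 then gives $F\ge\Psi(0)\gtrsim\sqrt p$ and $-F'/F\ge Rb\theta$.

By (17), $R^2g^2\lesssim\sigma^2nx\lesssim LR_0x$, so $g^2\lesssim b\bar u$. Hence $\hat\theta\gtrsim g/b\asymp D(p)/\kappa^+(p)$.

*Case II: $\sigma^2n>2LR_0$.* Here $\kappa^+(p)\asymp\sigma^2n$. Also $n>2R_0$, which forces $n>4x>2$. Let $N$ be the largest even integer not exceeding $n$, and put $u=\sigma\theta/2$. Draw $N$ independent signs with probabilities $e^{\pm u}/(2\cosh u)$. Their scores are bounded by $\sigma$ and are $(\sigma^2/4)$-Lipschitz, so Assumption 1 holds.

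Mark a response if the sum $X$ of its signs satisfies $|X|\le\sqrt N/2$. With $\mathbb E_0$ denoting expectation at $\theta=0$,

$$
F=\frac{\mathbb E_0\big[\cosh(uX)\,\mathbf 1\{|X|\le\sqrt N/2\}\big]}{\cosh^Nu}.
$$

The probability $\mathbb P_0(|X|\le\sqrt N/2)$ is positive for every even $N$, and it has a positive limit by the central limit theorem. It is therefore bounded below by an absolute constant. For $0\le u\le\sqrt{x/n}<1/2$, this gives $F\gtrsim e^{-Nu^2/2}\ge\sqrt p$. Since $X\sinh(uX)\le uX^2\cosh(uX)$, we also have

$$
-\partial_u\log F\ge N\tanh u-Nu/4\ge Nu/2 .
$$

Thus $-F'/F\ge\sigma^2N\theta/8$ up to $\hat\theta=2\sqrt{x/n}/\sigma\gtrsim D(p)/\kappa^+(p)$. ∎

### C.2 Proof of Theorem 3

If $J\ge1/2$, use the block of Lemma 5 and declare exactly the marked responses incorrect. If $J<1/2$, use the block of Lemma 6 and declare exactly the marked responses correct. Let $\theta_0=\eta/2$.

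In Lemma 5 we have $\bar\theta\gtrsim1/a\ge a/\nu$. By (7) and the upper bound in (4), a large enough $C$ ensures $\theta_0\le\min\{\bar\theta,a/\nu\}$ in the first case and $\theta_0\le\hat\theta$ in the second. So there is an absolute $c_0\in(0,1]$, independent of $C$, with

$$
F(\theta_0)\ge c_0\sqrt p,\qquad|F'(\theta_0)|\ge c_0\,\kappa(J)\,\eta\,F(\theta_0).
$$

Here $F'(\theta_0)$ is positive in the first case and negative in the second. Gate the block with

$$
\rho=\frac{\Delta J(1-J)}{|F'(\theta_0)|},\qquad\rho'=p-\rho F(\theta_0).
$$

The lower bound in (4) gives $\rho F(\theta_0)\le p/(c_0C)$, and hence $\rho\le\sqrt p/(c_0^2C)$. For $C\ge5/c_0^2$ we obtain $\rho\le\sqrt p/5$, $\rho'>0$ and $\rho+\rho'<1$. Both assumptions therefore hold.

The success rate is even in $\theta$. At $\pm\eta/2$ it equals $J$ and has derivative $\mp\Delta J(1-J)$. At each of these two points, the gradient direction has alignment $\Delta$, and a step of length $\eta$ lands on the other point. ∎

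### C.3 Proof of Theorem 4(b)

**The instance.** Apply Lemma 5 with $p=\epsilon$ and with $G/\sqrt2$ in place of $G$, which changes $D$ and $\kappa^-$ only by constants. Run two independent copies of the block in parallel, with parameters $\xi$ and $\chi$, so that each token is a pair. This policy satisfies Assumption 1 for $\theta=(\xi,\chi)$. Declare a response incorrect when both copies are marked.

Gate with $\rho'=0$ and $\rho=\epsilon e^{-\gamma/2}/F(0)^2\lesssim\sqrt\epsilon\,e^{-\gamma/2}$. Since $\gamma\asymp\log(1/\epsilon)$, a small enough $c$ gives $\rho\le\sqrt\epsilon/5$ and $\gamma\ge1$. Then Assumption 2 holds, $J\ge4/5$ everywhere, and

$$
1-J(\xi,\chi)=\epsilon\exp\{\Gamma(\xi)+\Gamma(\chi)-\gamma/2\}. \tag{19}
$$

By (18), $\Gamma\ge0$ everywhere, and $\Gamma(\chi_0)=\gamma$ for some $\chi_0$. Start at $(0,\chi_0)$.

At every point $(\xi,\chi_0)$ the failure rate is at least $\epsilon$. Hence (8) gives $|\Gamma'|\le D(\epsilon)\le C_1a$ on $\mathbb R$, for an absolute $C_1\ge1$. Decrease $c$ so that $\gamma\ge4C_1$ and $6C_1\Delta<a$.

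If $J(k)$ is nondecreasing, every iterate satisfies $\Gamma(\xi)+\Gamma(\chi)\le\gamma<2\gamma-\log2$. By (18), every iterate then has $|\xi|,|\chi|<\bar\theta$.

**The directions.** With the convention $\operatorname{sgn}0=1$, let

$$
w=\begin{cases}(-\operatorname{sgn}\xi,\ 0)&\text{if }\Gamma'(|\xi|)\ge\Delta,\\[2pt]
\tfrac12\big(\operatorname{sgn}\xi,\ -(3\Delta/a)\operatorname{sgn}\chi\big)&\text{otherwise.}\end{cases}
$$

Both vectors have norm at most one. By (10), the alignment is at least $\Delta$ whenever $-w\cdot\nabla\log(1-J)\ge\Delta$. This is immediate for the first direction.

For the second, (18) gives $|\xi|<\Delta/\nu\le1/a$, so $\Gamma(\xi)\le C_1$. If $1-J>\epsilon$, then (19) gives $\Gamma(\chi)>\gamma/2-C_1\ge C_1$. Thus $|\chi|\ge1/a\ge a/\nu$, and $\Gamma'(|\chi|)\ge a$. It follows that $-w\cdot\nabla\log(1-J)\ge(3\Delta-\Delta)/2=\Delta$.

**The progress per step.** The first direction leaves $\Gamma(\chi)$ unchanged. Consider a step of size $2t>0$ in the second direction that does not lower $J$. It ends with $|\xi|+t<\bar\theta$, so it raises $\Gamma(\xi)$ by at least

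$$
\int_0^t\min\{a,\nu s\}\,ds\ge\tfrac t2\min\{a,\nu t\}.
$$

It lowers $\Gamma(\chi)$ by at most $3C_1\Delta t$. Therefore $\min\{a,\nu t\}\le6C_1\Delta<a$, and so $t\le6C_1\Delta/\nu$. Each iteration thus lowers $\Gamma(\chi)$ by at most $18C_1^2\Delta^2/\nu$.

By (19), reaching $1-J\le\epsilon$ requires $\Gamma(\chi)\le\gamma/2$. The number of iterations is therefore at least

$$
\frac{\gamma\nu}{36C_1^2\Delta^2}\asymp\frac{\kappa^-(\epsilon)\log(1/\epsilon)}{\Delta^2}.\qquad∎
$$

### C.4 Proof of Theorem 5

**Smaller steps ascend.** Let $p(s)$ be the failure rate along the update line, and put $t^*=2\operatorname{artanh}\delta$. By (8), $\sqrt{\log(1/p(s))}$ is $\sqrt{LT/2}$-Lipschitz. Hence $\log(1/p(s))\sim\log(1/p(0))$ as $J\to1$, uniformly over instances and over $0\le s\le t^*/a_J$.

Since $\kappa^-(p)\le2LT\Lambda(p)+LT$, (9) gives $p''\le\tilde a^2p$ almost everywhere on this interval, where $\tilde a=(1+o(1))a_J$ does not depend on the instance. Variation of constants and (10) yield

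$$
\frac{p(s)}{p(0)}\le\cosh(\tilde as)-\tilde\delta\sinh(\tilde as),\qquad\tilde\delta=\frac{J\delta a_J}{\tilde a}\to\delta .
$$

The right side is less than one for $0<\tilde as<2\operatorname{artanh}\tilde\delta$. Thus $\liminf a_J\eta^*(J)\ge t^*$.

**Larger steps can fail.** Let $\Phi$ be the standard normal distribution function. We use three standard facts: $-1<(\log\Phi)''<0$ on $\mathbb R$, and, as $r\to\infty$, both $\log\Phi(-r)\sim-r^2/2$ and $(\log\Phi)'(-r)\sim r$.

Draw a fair sign $\zeta$ as part of the first token. Draw $T$ independent bits, each equal to one with probability $\Phi(-r+\zeta\sqrt L\theta)$. Declare the response incorrect if all bits equal one, and gate with $\rho=e^{-T}/5$ and $\rho'=0$. Assumption 1 holds with $G=\infty$, and (16) with $n=T$ gives Assumption 2. The failure rate is the even function

$$
p(\theta)=\tfrac\rho2\big\{\Phi(-r+\sqrt L\theta)^T+\Phi(-r-\sqrt L\theta)^T\big\}.
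$$

Fix $t>\operatorname{artanh}\delta$ and put $\theta_0=t/a_J$. For $J$ near one, choose $r$ so that $p(\theta_0)=1-J$. Then $r\to\infty$ and $T\sqrt L\,r\sim a_J$.

The two summands of $p$ agree at zero. Their logarithmic derivatives are $\pm(1+o(1))a_J$, uniformly on $[0,\theta_0]$. Therefore $p'(\theta_0)/p(\theta_0)\sim a_J\tanh t$. For $J$ near one, the direction $w=-1$ at $\theta_0$ thus has alignment at least $\delta a_J$, while the step $2\theta_0$ leaves the success rate unchanged. Hence $\limsup a_J\eta^*(J)\le2t$. Letting $t\downarrow\operatorname{artanh}\delta$ completes the proof. ∎
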